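# A Short Proof of the Preclustering Theorem for Imprecise Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of partitioning a set $B$ of disjoint balls in $\mathbb{R}^d$ so that the partition is a good clustering for every choice of one point per ball. Abam, de Berg, Farahzad, Haji Mirsadeghi and Saghafian (Algorithmica, 2022) showed that $3k$ parts suffice to come within a factor $7+4\sqrt3$ of the optimal $k$-center or $k$-median cost, and within a factor $97+56\sqrt3$ of the optimal $k$-means cost. We prove this in about a page, with one argument for all three objectives. The key step is a pigeonhole comparison of two sorted lists: the $(2k+i)$-th largest radius is at most $3+2\sqrt3$ times the $i$-th largest distance from a point to its nearest centroid. The same argument gives the algorithmic part of the theorem from the usual approximation schemes for precise points. For $k$-center such a scheme is polynomial only for small $k$, so we add a greedy algorithm that is polynomial for all $k$ and has the better ratio $6\sqrt5\approx13.4$.

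**Keywords** Computational Geometry · Clustering · Imprecise Points · Pigeonhole Principle

## 1 Introduction

In centroid-based clustering, $n$ points in $\mathbb{R}^d$ are to be represented by $k$ centroids. Each point pays the distance to its centroid. The $k$-center problem minimizes the largest of these distances, the $k$-median problem their sum, and the $k$-means problem the sum of their squares.

For fixed $d$ and $\delta>0$, the following is known about computing a $(1+\delta)$-approximation.

- **(A)** For $k$-median and $k$-means it can be done in polynomial time, with $k$ part of the input [5, 7, 10]. (Some of these schemes are randomized.)
- **(B)** For $k$-center it can be done in time $O(n\log k)+(k/\delta)^{O(k^{1-1/d})}$ [2]. This is polynomial for fixed $k$. When $k$ is part of the input, a factor $1.82$ is NP-hard to achieve, already in the plane [6].

These results assume exact coordinates. An *imprecise point* is only known to lie in a given region, and here the regions are pairwise disjoint balls. Huang, Klimenko and Raichel [9] studied the $k$-center problem for the most favorable placement of such points. Abam et al. [1] asked instead for one partition of the balls, with somewhat more than $k$ parts, that is good for all placements. Their main theorem is the subject of this paper.

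**Problem statement and notation** Let $B=\{b_1,\dots,b_n\}$ be a set of disjoint closed balls in $\mathbb{R}^d$. As in [1], the dimension is regarded as a constant in statements about running time. The ball $b_j$ has center $c_j$ and radius $r_j$, and we number the balls so that $r_1\ge\dots\ge r_n$. A *$B$-instance* is a set $P=\{p_1,\dots,p_n\}$ with $p_j\in b_j$. We write $|pq|$ for Euclidean distance and put $\operatorname{dist}(p,Q):=\min_{q\in Q}|pq|$.

Let $\|\cdot\|$ be the $\ell_\infty$-, $\ell_1$- or $\ell_2$-norm, and define
$$\mathrm{Opt}(P,k):=\min_{Q\subset\mathbb{R}^d,\ |Q|=k}\big\|\big(\operatorname{dist}(p_1,Q),\dots,\operatorname{dist}(p_n,Q)\big)\big\|.$$
Now let $\mathcal C$ be a partition of $B$ into *preclusters*. Choose one centroid per precluster, and take the norm of the vector of distances from each $p_j$ to the centroid of the precluster containing $b_j$. The minimum over all choices of centroids is $\mathcal C\text{-Cost}(P)$.

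We call $\mathcal C$ an *$(f(k),\alpha)$-preclustering* if it has at most $f(k)$ preclusters and $\mathcal C\text{-Cost}(P)\le\alpha\cdot\mathrm{Opt}(P,k)$ for every $B$-instance $P$. Splitting a precluster never raises the cost, so allowing fewer than $f(k)$ preclusters is harmless. We assume $n>3k$, since otherwise singletons give cost zero.

The norms $\ell_\infty$ and $\ell_1$ give the $k$-center and $k$-median costs. The $k$-means cost is the square of the $\ell_2$-cost, so ratio $\alpha$ in the $\ell_2$-norm means ratio $\alpha^2$ for $k$-means.

**Our results** In Sect. 2 we give a short proof of [1, Theorem 6], restated below as Theorem 4. The only earlier proof we know is the original one. It first bounds, objective by objective, the error caused by replacing points with ball centers. It then has to show that the radii are small compared with the optimal cost. For $k$-median this is done cluster by cluster: a ball grows continuously around each optimal centroid, while an invariant tracks the balls met so far and the two largest among them. For $k$-means this process is run again with squared distances.

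We replace the growing balls, their invariants and the summation over clusters by a single counting step, Lemma 2. That lemma does not mention an objective function, so one chain of inequalities then handles all three problems, with exact or approximate subroutines. The geometric constant comes from expanding a square, with no reduction to the plane and no appeal to an extremal configuration. The only outside results we use are (A) and (B), and only for the running time, as in [1].

Several ingredients are not new. The algorithm of Sect. 2, the plan of charging its error to the radii, and the case $i=1$ of Lemma 2 are due to Abam et al. Lemma 1 is a form of their Lemma 5, and its planar case is proved, with the same shrinking step, in [9, Lemma 7]. Inequality (1) is classical and was applied to sphere packings by Blichfeldt [3]. Comparing sorted cost vectors is common in minimum-norm clustering [4].

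Section 2 recovers everything that the original proof establishes. That proof relies on (B), so it does not give polynomial time for $k$-center when $k$ is part of the input. In Sect. 3 we settle this case too, by computing a $(3k,6\sqrt5)$-preclustering without any approximation scheme.

## 2 The *d*-Dimensional Problem

We analyze the following algorithm from [1]. Its parameter $\gamma\ge1$ is an approximation ratio in the chosen norm.

> PreClustering-dD$(B,k)$
>
> 1. Make each of the $2k$ largest balls $b_1,\dots,b_{2k}$ a precluster of its own.
> 2. Find a set $Q'$ of $k$ centroids whose cost on the points $c_{2k+1},\dots,c_n$ is at most $\gamma$ times the optimum for these points.
> 3. Group $b_{2k+1},\dots,b_n$ according to the centroid of $Q'$ nearest to their centers. Return the resulting partition $\mathcal C$ of $B$.

There are at most $3k$ preclusters. For the analysis, note that any points $x_1,\dots,x_m,q\in\mathbb{R}^d$ satisfy
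$$\sum_{i<j}|x_ix_j|^2\ \le\ m\sum_{i}|x_iq|^2, \tag{1}$$
because the right side minus the left side is the squared length of $\sum_i(x_i-q)$. Put
$$\lambda:=\Big(\tfrac{2}{\sqrt3}-1\Big)^{-1}=3+2\sqrt3 .$$

**Lemma 1** *If three disjoint balls of radius at least $r$ each contain a point within distance $t$ of a point $q$, then $r\le\lambda t$.*

*Proof* Shrink each ball to radius $r$ by scaling it about its given point. Each new ball lies inside the old one, so the new centers are at least $2r$ apart. They are also within distance $r+t$ of $q$. Hence (1) gives $12r^2\le9(r+t)^2$, that is, $\frac{2}{\sqrt3}r\le r+t$. □

The next lemma is the key step.

**Lemma 2** *Let $P$ be a $B$-instance, let $Q$ be a set of $k$ points, and let $t_1\ge\dots\ge t_n$ be the distances $\operatorname{dist}(p_j,Q)$ in sorted order. Then*
$$r_{2k+i}\le\lambda\, t_i\qquad\text{for all } 1\le i\le n-2k.$$

*Proof* At most $i-1$ points of $P$ are farther than $t_i$ from $Q$. So at least $2k+1$ of the points $p_1,\dots,p_{2k+i}$ are within distance $t_i$ of $Q$, and three of them are within distance $t_i$ of the same point of $Q$. Their balls have radius at least $r_{2k+i}$, and Lemma 1 applies. □

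**Lemma 3** *For every $B$-instance $P$ we have $\mathcal C\text{-Cost}(P)\le\gamma\,(7+4\sqrt3)\cdot\mathrm{Opt}(P,k)$.*

*Proof* In this proof $\|a_j\|$ stands for the norm of the vector $(a_{2k+1},\dots,a_n)$. Let $Q$ be an optimal set of centroids for $P$, and let $R:=\|r_j\|$. Taking norms in Lemma 2 gives $R\le\lambda\cdot\mathrm{Opt}(P,k)$.

The singletons cost nothing, and the other preclusters may use the centroids in $Q'$. Since $|p_jc_j|\le r_j$, monotonicity of the norm and the triangle inequality give
$$\begin{aligned}
\mathcal C\text{-Cost}(P)&\le\|\operatorname{dist}(c_j,Q')\|+R&&\text{(move $p_j$ to $c_j$)}\\
&\le\gamma\,\|\operatorname{dist}(c_j,Q)\|+R&&\text{(choice of $Q'$)}\\
&\le\gamma\,\big(\mathrm{Opt}(P,k)+R\big)+R&&\text{(move $c_j$ back to $p_j$).}
\end{aligned}$$
This is at most $\gamma(1+2\lambda)\cdot\mathrm{Opt}(P,k)$, and $1+2\lambda=7+4\sqrt3$. □

**Theorem 4** (Abam et al. [1]) *Every set $B$ of disjoint balls in $\mathbb{R}^d$ has*

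*(i) a $(3k,\,7+4\sqrt3)$-preclustering for $k$-center, and one for $k$-median;*

*(ii) a $(3k,\,97+56\sqrt3)$-preclustering for $k$-means.*

*For fixed $d$ and $\varepsilon>0$, preclusterings of size $3k$ whose ratios exceed these by at most $\varepsilon$ can be computed in polynomial time.*

*Proof* For (i) and (ii), take $\gamma=1$ in Lemma 3 and note that $(7+4\sqrt3)^2=97+56\sqrt3$.

For the last statement, carry out Step 2 using (A) or (B) with $\delta=\varepsilon/194$. Then $\gamma=1+\delta$ for $k$-center and $k$-median, and $\gamma^2=1+\delta$ for $k$-means. Each of the three ratios is below $194$ and is multiplied by $1+\delta$, so it grows by less than $\varepsilon$. For $k$-center with $k$ part of the input, use Theorem 6 below instead. □

*Remark 1* The sorting in Lemma 2 is essential, since a radius cannot in general be charged to the point in its own ball. Take $Q=\{0\}$ and balls whose diameters are the segments $[20^i,\,19\cdot20^i]$ of a coordinate axis, with each point at the left end of its segment. Then every ball has $r_j=9\operatorname{dist}(p_j,Q)>\lambda\operatorname{dist}(p_j,Q)$.

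**Generalizing the solution** The trade-off in [1, Theorem 7] needs no separate argument. For $m\ge3$, let $\rho$ be the infimum of the radii of balls that meet $m$ disjoint unit balls in $\mathbb{R}^d$. After the shrinking step, Lemma 1 holds for $m$ balls with $\lambda=1/\rho$, by the definition of $\rho$. Replacing "three" by $m$ and $2k$ by $(m-1)k$ throughout, we obtain $mk$ preclusters with ratio $1+2/\rho$ for $k$-center and $k$-median, and $(1+2/\rho)^2$ for $k$-means. Inequality (1) shows that $\rho\ge\sqrt{2-2/m}-1$ in every dimension.

Moreover, we only used that the norm is monotone and invariant under permutations of the coordinates. Lemma 3 therefore holds for every such norm on $\mathbb{R}^n$, with shorter vectors padded by zeros.

## 3 The *k*-Center Problem for Large *k*

This section is needed only to compute a $k$-center preclustering when $k$ is part of the input. We use a threshold algorithm in the style of Hochbaum and Shmoys [8], applied to the balls in order of decreasing radius.

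For $i<j$ put $D_{ij}:=|c_ic_j|+r_j$. The ball of radius $D_{ij}$ around $c_i$ contains $b_j$. It also contains $b_i$, because $|c_ic_j|\ge r_i$ by disjointness.

> Scan$(B,\tau)$
>
> For $j=1,\dots,n$ do the following. If some earlier *leader* $b_i$ has $D_{ij}\le\tau$, add $b_j$ to the precluster of the first such leader. Otherwise make $b_j$ the leader of a new precluster.

On every $B$-instance the result has $k$-center cost at most $\tau$. Indeed, singletons cost nothing, and every other precluster lies within distance $\tau$ of its leader's center. To count the leaders we apply (1) to four balls.

**Lemma 5** *Let $t>0$. If four balls of $B$ each contain a point within distance $t$ of a point $q$, then the last two of them, $b_i$ and $b_j$ with $i<j$, satisfy $D_{ij}\le6\sqrt5\,t$.*

*Proof* Scale so that $t=1$, and write $r=r_i$, $s=r_j$ and $u=|c_ic_j|$. Thus $r\ge s$ and $D_{ij}=u+s$. Shrink the other two balls to radius $r$ as in Lemma 1. Inequality (1) for the four centers gives
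$$u^2+3(2r)^2+2(r+s)^2\ \le\ 12(1+r)^2+4(1+s)^2,$$
which rearranges to
$$u^2\ \le\ 88-4s(4-s)-2(r+s-6)^2 .$$
If $s\le3$, then $u+s\le\sqrt{88}+3<6\sqrt5$. If $s>3$, then $r+s-6\ge2s-6>0$, and so
$$u^2\le88-4s(4-s)-2(2s-6)^2=80-4(s-4)^2\le80 .$$
Disjointness gives $s\le u/2$, hence $u+s\le\frac32\sqrt{80}=6\sqrt5$. □

**Theorem 6** *For every set $B$ of disjoint balls in $\mathbb{R}^d$, a $(3k,6\sqrt5)$-preclustering for $k$-center can be computed in time polynomial in $n$, $k$ and $d$.*

*Proof* Run Scan for all $O(n^2)$ thresholds in $T:=\{0\}\cup\{D_{ij}:i<j\}$. Return the result for the smallest threshold that produces at most $3k$ preclusters. This takes polynomial time.

Let $P$ be any $B$-instance and let $t:=\mathrm{Opt}(P,k)$, which is positive since $P$ has more than $k$ distinct points. Put $\tau:=6\sqrt5\,t$. Any two leaders $b_i,b_j$ of Scan$(B,\tau)$ with $i<j$ have $D_{ij}>\tau$. By Lemma 5, each of the $k$ optimal centroids is therefore within distance $t$ of the points of at most three leaders. Hence there are at most $3k$ leaders.

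Rounding $\tau$ down to the nearest element of $T$ changes no comparison in the scan. So the threshold chosen by the algorithm exists and is at most $\tau$, and the returned preclustering has cost at most $6\sqrt5\,t$ on $P$. □

Since $6\sqrt5<13.5<7+4\sqrt3$, this supplies the remaining case of Theorem 4.

## 4 Concluding Remarks

The preclustering theorem comes down to one comparison: once the $2k$ largest balls are set aside, the sorted radii are at most $3+2\sqrt3$ times the sorted distances of any solution, entry by entry. Theorem 6 shows that the resulting ratio is not the best possible for $k$-center. We leave open the best ratio achievable with $3k$ preclusters, for each of the three objectives.
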